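\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Maximum Delay of Phase-Model Neurons by Charge-Balanced Pulse Trains of Arbitrary Amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a phase-model neuron can be slowed by a periodic stimulus that delivers $N$ charge-balanced pulses per spike, when the shape and amplitude of the pulse are unrestricted. Three results are proved for nonconstant real-analytic phase response curves (PRCs). First, arbitrarily long delays are possible if and only if $N$ is at most the number of positive lobes or of negative lobes of the PRC, whichever is larger. Second, if the PRC is a trigonometric polynomial of degree $d$ with only real zeros, then no delay at all is possible for $N>d$, and this threshold is sharp. Third, for a general PRC $g$, the largest relative delay is asymptotic to $\|g_N'\|_2^2/(4\|g'\|_2^2)$ as $N\to\infty$ through the integers, where $g_N$ consists of the harmonics of $g$ whose order is a multiple of $N$. Moreover, delay is impossible at all sufficiently high stimulus frequencies exactly when the PRC is a trigonometric polynomial.
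\end{abstract}

\section{Introduction}
\label{sec:intro}
Electrical stimuli applied to neural tissue have to be charge-balanced, since accumulated charge harms both the tissue and the electrode \cite{Merrill05}. In optimal spike timing this requirement is usually imposed once per oscillation cycle. A stimulator, on the other hand, typically repeats one short pulse that is balanced by itself, and it may do so many times between two spikes. It is therefore natural to ask which changes of the spiking time remain possible when the charge is balanced this often.

Phase models are the standard setting for such questions \cite{Brown04}. Minimum-power inputs for them were derived in \cite{Moehlis06}, and charge-balanced ones were computed in \cite{Nabi09}. Dasanayake and Li \cite{DL11} obtained the charge-balanced minimum-power control analytically, for spiking times both shorter and longer than the natural period, and later studied the extreme spiking times under an amplitude bound \cite{DL12}. Stimuli that repeat within a cycle have been treated by averaging. Zlotnik and Li \cite{ZL14} found the minimum-energy weak input for entrainment with $N$ stimulus periods per spike. Their theory is of first order in the input, so it treats advances and delays alike and places no ceiling on either. As $N$ grows their optimal input tends to a constant current, which charge balance forbids. Pyragas and Novi\v{c}enko \cite{PN15} treated strong charge-balanced forcing with a fixed carrier shape and a slow envelope, in the limit of high carrier frequency. These approximations are not uniform in the waveform and the amplitude, and so they do not decide what the best stimulus can achieve.

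In this article, we bound the delay over all waveforms and all amplitudes. Let $T_0$ be the natural period, and let $T^*(N)$ be the supremum of the mean spiking times attainable with $N$ charge-balanced pulses per spike. For a class of phase response curves (PRCs) that contains all nonconstant real-analytic ones, we determine exactly when $T^*(N)$ is finite (Theorem~\ref{thm:lobes}). We show that $T^*(N)=T_0$ for $N>d$ if the PRC is a trigonometric polynomial of degree $d$ with only real zeros (Theorem~\ref{thm:real}). For any PRC in the class, with Fourier coefficients $c_k$, we prove that
\begin{equation}
\label{eq:law}
\frac{T^*(N)-T_0}{T_0}=\Big(\frac14+o(1)\Big)\,\frac{\sum_{k\in N\Z}k^2|c_k|^2}{\sum_{k\in\Z}k^2|c_k|^2}
\end{equation}
as $N\to\infty$ through the integers (Theorem~\ref{thm:law}). In contrast, if the PRC has a zero, then every spiking time shorter than $T_0$ is attainable for every $N$.

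For the SNIPER model, which is equivalent to Hill's equation, Theorem~\ref{thm:real} is the classical fact that a potential of mean zero does not raise the lowest spectral band. PRCs of higher degree admit no such linearization in general. Our proof instead combines a test polynomial of the kind used in the Sturm--Hurwitz theorem with a circulation argument in the spirit of Loewner \cite{Loewner48}. The other two theorems use Goh's change of variables \cite{Goh66}. We also use the fact that the frequency of a positive vector field on the circle is concave and invariant under conjugation, which is the basis of the Lorentz--Finsler geometry of circle diffeomorphisms in \cite{ABP22}.

Section~\ref{sec:theory} formulates the problem and establishes the three theorems. Section~\ref{sec:example} applies them to the phase models of \cite{DL11} and shows that the hypothesis of real zeros cannot be dropped. The longer estimates are given in the appendices.

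\section{Spiking times attainable with charge-balanced pulse trains}
\label{sec:theory}
We consider the phase model
\begin{equation}
\label{eq:model}
\dot\theta=\omega+g(\theta)I(t),\qquad \omega>0,\qquad T_0=2\pi/\omega,
\end{equation}
in which the neuron spikes once for each advance of $\theta$ by $2\pi$. A model with a baseline velocity $f(\theta)>0$ takes this form after a change of the phase variable. The following is assumed throughout.
\begin{itemize}
\item[(A)] The PRC $g$ is $C^\infty$, $2\pi$-periodic and nonconstant. It has finitely many zeros per period, and it is monotone on a short interval on either side of each zero.
\end{itemize}
Every nonconstant real-analytic PRC satisfies (A). A \emph{lobe} is an open interval between consecutive zeros of $g$. Let $m_+$ and $m_-$ be the numbers of lobes per period on which $g>0$ and $g<0$, and put $m=\max(m_+,m_-)$. If $g$ has no zeros, then $m=0$. We write $g=\sum c_ke^{ik\theta}$, and $\langle\cdot\rangle$ denotes the mean of a periodic function.

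A \emph{pulse train} of period $\tau$ is a locally integrable function $I$ with
\[
I(t+\tau)=I(t),\qquad \int_0^\tau I(t)\,dt=0 .
\]
Its amplitude is not restricted, and $\tau$ need not be its least period.

We use two standard facts on rotation numbers \cite[Ch.~11]{KH95}. They apply to any scalar equation for $x(t)$ whose right side is $2\pi$-periodic and Lipschitz in $x$ and $\tau$-periodic in $t$, with locally integrable bounds.
\begin{itemize}
\item[(R1)] The frequency $\Omega=\lim_{t\to\infty}x(t)/t$ exists and is the same for all solutions. It is nondecreasing in the right side, and continuous under uniform convergence of the time-$\tau$ map.
\item[(R2)] Let $a,q$ be positive integers. If some solution has $x(q\tau)\le x(0)+2\pi a$, then $\Omega\le 2\pi a/(q\tau)$. Moreover, $\Omega=2\pi a/(q\tau)$ if and only if some solution has $x(q\tau)=x(0)+2\pi a$.
\end{itemize}
For \eqref{eq:model} driven by a pulse train we will see that $\Omega>0$. We call $T=2\pi/\Omega$ the \emph{mean spiking time} and $N=T/\tau$ the number of pulses per spike. Let $\cT(\tau)$ be the set of mean spiking times produced by pulse trains of period $\tau$. These trains form a vector space, so by (R1) the set $\cT(\tau)$ is an interval containing $T_0$. For real $N>0$ we define
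\[
T^*(N)=\sup\{T:\ T\in\cT(T/N)\}\ \ge\ T_0 .
\]
For integer $N$, (R2) and a shift of time show that $T\in\cT(T/N)$ exactly when \eqref{eq:model} can be steered subject to
\begin{equation}
\label{eq:PN}
\theta(0)=0,\quad \theta(T)=2\pi,\quad \int_0^T I\,dt=0,\quad I(t+T/N)=I(t).
\tag{P$_N$}
\end{equation}
For $N=1$ these are the constraints of the unbounded problem in \cite{DL11}. In the proofs we rescale time so that $\omega=1$ and $T_0=2\pi$, unless stated otherwise.

\subsection{The Charge as a Control Variable}
Let $p$ be any antiderivative of a pulse train $I$. By charge balance, $p$ is $\tau$-periodic. Let $\Phi_s$ be the flow of the vector field $g$, and define $w$ by $\theta=\Phi_{p(t)}(w)$. Then \eqref{eq:model} becomes
\begin{equation}
\label{eq:w}
\dot w=v(w,p(t)),\qquad v(w,p)=1/\Phi_p'(w)>0 .
\end{equation}
Since $\theta-w$ is bounded, \eqref{eq:model} and \eqref{eq:w} have the same frequency, which is therefore positive. The flow fixes the zeros of $g$, so $\theta$ and $w$ always lie in the same lobe. In particular, a solution occupies each lobe during a single interval of time.

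\begin{lem}
\label{lem:v}
The velocity $v$ has the following properties.
\begin{itemize}
\item[(a)] For every $p$, $\int_0^{2\pi}dw/v(w,p)=2\pi$. As $p\to0$,
\[
v=1-p\,g'+\tfrac12p^2(g'^2-gg'')+O(|p|^3)
\]
in the $C^1$ norm with respect to $w$.
\item[(b)] $v(\cdot,p)=v(\cdot,p')$ if and only if $p-p'\in\Gamma$, where $\Gamma=\{0\}$ if $g$ has a zero, and $\Gamma=\gamma\Z$ for some $\gamma>0$ otherwise.
\item[(c)] If $g(w)\ne0$, then $v(w,p)=g(w)/g(\Phi_p(w))$. If $g$ has zeros, then $v\to\infty$ as $|p|\to\infty$, uniformly on compact subsets of lobes. On each sufficiently short one-sided neighborhood of a zero, $v\ge1$ either for all $p\ge0$ or for all $p\le0$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Part (a) follows from $\Phi_p(w+2\pi)=\Phi_p(w)+2\pi$ and $\log v=-\int_0^pg'(\Phi_s(w))\,ds$.

Part (b) holds with $\Gamma$ the set of $p$ for which $\Phi_p$ is a translation. This is a closed subgroup of $\R$, and it is proper because $g$ is nonconstant. If $g$ has a zero, such a translation is the identity, which forces $p=0$. If $g$ has no zero, $\Gamma$ contains $\int_0^{2\pi}d\theta/g\neq0$.

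The formula in (c) expresses the invariance of $g$ under its own flow. As $p\to\pm\infty$, the point $\Phi_p(w)$ tends to an end of its lobe, so $v\to\infty$. Near a zero, one sign of $p$ moves $w$ toward that zero, and by (A) this does not increase $|g|$.
\end{IEEEproof}

Rapid switching allows several charge waveforms to be mixed.

\begin{lem}
\label{lem:mix}
Let $p_1,\dots,p_k$ be bounded, piecewise continuous and $\tau$-periodic. Then the mean spiking time of $\dot w=\frac1k\sum_jv(w,p_j(t))$ lies in the closure of $\cT(\tau)$.
\end{lem}
\begin{IEEEproof}
Cut the period into $kn$ equal parts and use $p_1,\dots,p_k$ on them cyclically. Approximate the result within $1/n$ in $L^1$ by a smooth periodic function with the same bound. The derivative of this function is a pulse train. As $n\to\infty$, the right sides of \eqref{eq:w} are uniformly bounded and uniformly Lipschitz in $w$, and their time integrals converge uniformly to that of the mixed equation. By Gronwall's inequality the time-$\tau$ maps converge uniformly, and (R1) applies.
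\end{IEEEproof}

\subsection{Unbounded Delays}
A neuron can be held for almost a full stimulus period in every lobe of one sign. Up to a bounded error, no pulse train does better.

\begin{thm}
\label{thm:lobes}
Under (A) there is a constant $C=C(g,\omega)$ such that, for every $\tau>0$,
\[
(0,m\tau]\ \subset\ \cT(\tau)\ \subset\ (0,m\tau+C].
\]
Consequently, $T^*(N)=\infty$ for $N\le m$, and $T^*(N)\le CN/(N-m)$ for $N>m$.
\end{thm}
\begin{IEEEproof}
The second inclusion is proved in Appendix~\ref{appd:lobes}. For the first, let $m\ge1$. Replacing $(g,I)$ by $(-g,-I)$ if necessary, we may take $m=m_+$. Choose one point $b_j$ in each positive lobe, in increasing order and with $b_{j+m}=b_j+2\pi$. Choose $A$ such that $Ag(b_j)>1$ for all $j$, and set
\[
I=-A\ \text{ on }[0,\tau-\eps),\qquad I=A(\tau-\eps)/\eps\ \text{ on }[\tau-\eps,\tau).
\]
If $\theta(0)\le b_j$, then $\theta(\tau-\eps)\le b_j$, because the velocity at $b_j$ is negative. As $\eps\to0$, the map across the short pulse tends uniformly to $\Phi_{A\tau}$, which keeps $b_j$ in its lobe. Hence $\theta(\tau)<b_{j+1}$ for small $\eps$, and (R2) gives $T\ge m\tau$.

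Next apply Lemma~\ref{lem:mix} to the constants $p_1=P$ and $p_2=-P$. The mixed equation has period
\[
\int_0^{2\pi}\frac{2\,dw}{v(w,P)+v(w,-P)} .
\]
By Lemma~\ref{lem:v}(c), the integrand is at most $2$ near the zeros of $g$, and away from them it tends to $0$ uniformly as $P\to\infty$. Thus the interval $\cT(\tau)$ also contains arbitrarily small times. The statements on $T^*$ follow by putting $\tau=T/N$.
\end{IEEEproof}

\subsection{Absence of Delay for PRCs with Real Zeros}
We call $g$ \emph{real-rooted of degree $d$} if it is a trigonometric polynomial of degree $d\ge1$ with $2d$ real zeros per period, counted with multiplicity. Equivalently,
\begin{equation}
\label{eq:product}
g(\theta)=c\prod_{j=1}^{2d}\sin\frac{\theta-z_j}{2},\qquad c\in\R\setminus\{0\},\quad z_j\in\R .
\end{equation}

\begin{thm}
\label{thm:real}
If $g$ is real-rooted of degree $d$, then every pulse train satisfies
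\[
T\le\max(T_0,\,d\tau).
\]
Hence $T^*(N)=T_0$ for all real $N>d$. On the other hand, $T^*(d)>T_0$. If also $m=d$, as happens when the zeros are all simple or all double, then $\cT(\tau)=(0,\max(T_0,d\tau)]$.
\end{thm}

We deduce this from a statement in which the stimulus need not repeat. It only has to lack the harmonics up to the degree of the PRC.

\begin{prop}
\label{prop:highpass}
Let $g$ be real-rooted of degree $d$, let $\omega>0$, and let $I\in L^1(0,T)$ satisfy
\[
\int_0^TI(t)e^{2\pi ikt/T}dt=0\qquad\text{for all integers }|k|\le d .
\]
If a solution of \eqref{eq:model} has $\theta(T)=\theta(0)+2\pi$, then $T\le 2\pi/\omega$.
\end{prop}
\begin{IEEEproof}
Here we rescale time so that $T=2\pi$, and we must show that $\omega\le1$. Extend $I$ and $\xi(t)=\theta(t)-t$ periodically.

\emph{Step 1: a test polynomial.} Let $t_j$ be a time with $\theta(t_j)=z_j$. The difference $x=\theta-z_j$ solves $\dot x=\omega+a(t)x$ with $a$ locally integrable, so
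\[
x(t)=\omega\int_{t_j}^t\exp\Big(\int_\sigma^ta\Big)d\sigma .
\]
Thus $x(t)/(t-t_j)$ is positive and tends to $\omega$ as $t\to t_j$. Define
\[
\chi(t)=c\prod_{j=1}^{2d}\sin\frac{t-t_j}{2},\qquad \rho(t)=\frac{\chi(t)}{g(\theta(t))}.
\]
Comparing with \eqref{eq:product} factor by factor, we see that $\rho$ extends to a continuous, positive, periodic function. Since $\chi$ is a trigonometric polynomial of degree $d$, we have $0=\int\chi I=\int\rho(\dot\theta-\omega)$, that is,
\begin{equation}
\label{eq:test}
(\omega-1)\int_0^{2\pi}\rho\,dt=\int_0^{2\pi}\rho\,\dot\xi\,dt .
\end{equation}

\emph{Step 2: level sets.} The area formula for an absolutely continuous function states that $\int\phi|\dot\xi|\,dt=\int_\R\sum_{\xi(t)=s}\phi(t)\,ds$ for bounded Borel $\phi$ \cite[Ch.~3]{Leoni09}. It follows that, for almost every $s$, the set $\{\xi=s\}$ is finite in one period and $\dot\xi$ exists and is nonzero on it. It also follows that
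\[
\int_0^{2\pi}\rho\,\dot\xi\,dt=\int_\R D(s)\,ds,\qquad D(s)=\sum_{\xi(t)=s}\rho(t)\sgn\dot\xi(t).
\]
By \eqref{eq:test}, it suffices to prove $D(s)\le0$ for each such $s$. We may exclude the countably many $s$ for which $\chi(t)$ and $g(t+s)$ have a common zero. Put
\[
R(t)=\frac{\chi(t)}{g(t+s)},\qquad E=\{t\in\R/2\pi\Z:\ \xi(t)<s\}.
\]
At the points where $\xi=s$ we have $R=\rho$.

\emph{Step 3: the logarithm of $R$.} In the variable $\zeta=e^{it}$, the function $R$ is a constant multiple of $\prod_j(\zeta-e^{it_j})/(\zeta-e^{i(z_j-s)})$. Its zeros and poles lie on the unit circle. It therefore has a holomorphic logarithm $U+iV$ in the unit disk, which continues analytically across the circle except at those points.

Let $n$ be a nondecreasing integer-valued step function that jumps at each zero of $g$ by its multiplicity. For real $t$, the function $V$ is piecewise constant. As $t$ increases, it falls by $k\pi$ at a zero of order $k$ and rises by $k\pi$ at a pole of order $k$. Since $\chi(t)$ has the sign of $g(\theta(t))$, the branch can be chosen so that
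\[
V(t)=\pi\big[n(t+s)-n(\theta(t))\big].
\]
Hence, apart from finitely many points,
\begin{equation}
\label{eq:sandwich}
\{V>0\}\subset E\subset\{V\ge0\}.
\end{equation}

\emph{Step 4: the sign of $D(s)$.} Choose a smooth nondecreasing function $h$ such that $h'$ has compact support and $h(u)=e^u$ on the range of $\log\rho$. Then $H=h(U)$ is smooth on the closed disk, because it is constant near each zero and pole of $R$. The right endpoints of the components of $E$ are the points with $\xi=s$ and $\dot\xi>0$, and the left endpoints are those with $\dot\xi<0$. Using \eqref{eq:sandwich}, we obtain
\begin{equation}
\label{eq:E0}
D(s)=\int_E\partial_tH\,dt\le\int_{E_0}\partial_tH\,dt,\qquad E_0=\{V>0\}\cup\{V=0,\ \partial_tU>0\}.
\end{equation}
For $\eps>0$ and any smooth nondecreasing $\psi$, Green's theorem gives
\[
\oint_{|\zeta|=e^{-\eps}}\psi(V)\,dH=-\iint_{|\zeta|<e^{-\eps}}\psi'(V)h'(U)\,dU\wedge dV\le0,
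\]
since a holomorphic map has a nonnegative Jacobian. Letting $\psi$ tend boundedly to the indicator function of $(0,\infty)$ yields
\[
\int_0^{2\pi}\mathbf 1\{V(t+i\eps)>0\}\,\partial_tH(t+i\eps)\,dt\le0 .
\]
By the Cauchy--Riemann equations, $V(t+i\eps)=V(t)+\eps\,\partial_tU(t)+O(\eps^2)$ at each regular real point. So, as $\eps\to0$, the integrand converges boundedly almost everywhere to $\mathbf 1_{E_0}\partial_tH$. Together with \eqref{eq:E0} this gives $D(s)\le0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:real}]
Suppose that $T>\max(2\pi,d\tau)$, and choose positive integers $a,q$ with
\[
\max(2\pi,d\tau)<q\tau/a<T .
\]
Keeping $I$ fixed, increase $\omega$ from $1$. The frequency varies continuously and tends to infinity, so it equals $2\pi a/(q\tau)$ at some $\omega'>1$. By (R2), some solution then has $\theta(q\tau)=\theta(0)+2\pi a$. The variable $\phi=\theta/a$ satisfies
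\[
\dot\phi=\omega'/a+a^{-1}g(a\phi)I ,
\]
and this PRC is real-rooted of degree $ad<q$. On $[0,q\tau]$, the stimulus contains only harmonics whose order is a nonzero multiple of $q$. Proposition~\ref{prop:highpass} gives $q\tau\le2\pi a/\omega'<2\pi a$, which is a contradiction.

For $N=d$, take $I=-\eps\,\mathrm{Re}(c_de^{idt})$ and $\theta(0)=0$. Then $\theta(2\pi)=2\pi-2\pi\eps|c_d|^2+O(\eps^2)<2\pi$ for small $\eps$. The inequality $\theta(d\tau)<2\pi$ persists when this waveform is stretched to a period $\tau$ slightly above $2\pi/d$. By (R2), the interval $\cT(\tau)$ then contains $d\tau>T_0$. The last assertion follows from Theorem~\ref{thm:lobes} and $T_0\in\cT(\tau)$.
\end{IEEEproof}

\subsection{The Largest Delay for a General PRC}
For real $N>0$ define
\[
g_N(\theta)=\sum_{\dist(k,N\Z)<1/2}c_ke^{ik\theta},\qquad S_N=\langle g_N'^2\rangle,\qquad S=\langle g'^2\rangle .
\]
For integer $N$, the sum runs over the multiples of $N$.

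\begin{thm}
\label{thm:law}
Under (A), for every $\eta\in(0,1)$ there is an $N_0$ such that
\[
\frac{T^*(N)}{T_0}-1\le(1+\eta)\frac{S_N}{4S}\quad\text{for all real }N\ge N_0,
\]
and
\[
\frac{T^*(N)}{T_0}-1\ge(1-\eta)\frac{S_N}{4S}\quad\text{for all integers }N\ge N_0 .
\]
\end{thm}

The constant arises as follows. A small charge waveform with root mean square $\eps$ lowers the frequency by at most $\eps\sqrt{S_N}$ through resonance, and raises it by about $S\eps^2$ at second order. The maximum of the difference is $S_N/(4S)$. The main task is to show that large waveforms do no better, including those that are large only briefly, even though $S_N$ may be exponentially small or zero. We use three lemmas, which are proved in Appendix~\ref{appd:law}. The first shows that a fast train that does not speed up the neuron has a nearly constant charge most of the time.

\begin{lem}
\label{lem:conc}
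Consider pulse trains with $N_n\to\infty$ and $T_n\ge2\pi$. Along a subsequence, $\tau_n\to0$, $T_n\to2\pi$, and the antiderivatives $p_n$ can be chosen so that the distribution of $\dist(p_n(t),\Gamma)$ over a period converges to the point mass at $0$.
\end{lem}

The second replaces $v$ by a lower bound that is controlled for all values of the charge. Let $\mathcal P=\R$ if $g$ has a zero, and $\mathcal P=[-3\gamma/4,3\gamma/4]$ otherwise.

\begin{lem}
\label{lem:minor}
Let $0<S'<S$. There are $\ell\in(0,1]$, a constant $C_0$, and a Borel function $\beta(w,p)$, smooth and $2\pi$-periodic in $w$, with the following property. With $[p]=\max(-\ell,\min(p,\ell))$, we have for all $p\in\mathcal P$
\[
v\ge1-[p]\,g'+\beta,\qquad |\beta|+|\partial_w\beta|\le C_0[p]^2,\qquad \langle\beta(\cdot,p)\rangle\ge S'[p]^2 .
\]
\end{lem}

The third is an averaging estimate whose error is small relative to the detuning and to the mean square of the input.

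\begin{lem}
\label{lem:avg}
Let $\tau\le1$, and suppose that $\Omega=2\pi/(N\tau)$ equals $1-\delta$ with $0\le\delta\le1/2$. Let $u$ be measurable and $\tau$-periodic, with $|u|\le1$, $\langle u\rangle=0$ and $\langle u^2\rangle=\eps^2$. Let $b(x,t)$ be measurable, $2\pi$-periodic and $C^1$ in $x$, and $\tau$-periodic in $t$, with $|b|+|\partial_xb|\le C_0u(t)^2$. Denote its mean over both variables by $B$. Consider
\[
\dot x=1-u(t)g'(x)+b(x,t),
\]
and put $\mathcal E=(\tau+\eps)(\delta+\eps^2)$. The following hold with constants that depend only on $g$ and $C_0$.
\begin{itemize}
\item[(a)] The frequency of this equation is at least $1-\eps\sqrt{S_N}+B-O(\mathcal E)$.
\item[(b)] If $N$ is an integer, $T=N\tau$ and $x(0)=0$, then
\[
\frac{x(T)}{T}=1-\frac1T\int_0^Tu(t)g'(\Omega t)\,dt+B+O(\mathcal E).
\]
\end{itemize}
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:law}]
If the upper bound fails, there are pulse trains with $N_n\to\infty$ and
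\begin{equation}
\label{eq:contra}
T_n/T_0-1>(1+\eta)S_{N_n}/(4S).
\end{equation}
Pass to the subsequence of Lemma~\ref{lem:conc}, and write the frequency as $1-\delta_n$, so that $0<\delta_n\to0$. If $\Gamma=\gamma\Z$, replace $p_n(t)$ by its representative in $[-\gamma/2,\gamma/2)$, which does not change \eqref{eq:w}. In both cases the distribution of $p_n$ now tends to the point mass at $0$.

Choose $S/(1+\eta)<S''<S'<S$ and apply Lemma~\ref{lem:minor}. The continuous functions $s\mapsto\langle[p_n-s]\rangle$ converge pointwise to $[-s]$, so they have zeros $s_n\to0$. Subtracting $s_n$ from $p_n$ amounts to another choice of antiderivative, and for large $n$ the values remain in $\mathcal P$. The function $u_n=[p_n-s_n]$ has mean zero, and $\eps_n^2=\langle u_n^2\rangle\to0$. We apply Lemma~\ref{lem:avg}(a) with $b(x,t)=\beta(x,p_n(t)-s_n)$. By Lemma~\ref{lem:minor} and the monotonicity in (R1),
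\[
1-\delta_n\ge1-\eps_n\sqrt{S_{N_n}}+S'\eps_n^2-o(1)(\delta_n+\eps_n^2).
\]
For large $n$ it follows that
\[
(1-o(1))\,\delta_n\le\eps_n\sqrt{S_{N_n}}-S''\eps_n^2\le\frac{S_{N_n}}{4S''}.
\]
Since $T_n/T_0-1=\delta_n/(1-\delta_n)$, this contradicts \eqref{eq:contra}, also when $S_{N_n}=0$.

For the lower bound, let $N$ be a large integer. We may assume $S_N>0$. Put $\delta=(1-\eta)S_N/(4S)$, $\Omega=1-\delta$, $T=2\pi/\Omega$ and $\tau=T/N$, and take the $\tau$-periodic charge
\begin{equation}
\label{eq:optimal}
p(t)=\frac{g_N'(\Omega t)}{2S}.
\end{equation}
It has mean zero and mean square $\eps^2=S_N/(4S^2)$, and $\max|p|\to0$ as $N\to\infty$ because $g$ is smooth. Apply Lemma~\ref{lem:avg}(b) to \eqref{eq:w} with $u=p$ and $b=v-1+pg'$. Since $\langle g'^2-gg''\rangle=2S$, Lemma~\ref{lem:v}(a) gives $B=(S+o(1))\eps^2$. Also $\mathcal E=o(S_N)$. Therefore the solution with $w(0)=0$ satisfies
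\[
\frac{w(T)}{T}=1-\frac{S_N}{2S}+\frac{S_N}{4S}+o(S_N)<\Omega
\]
for large $N$. Thus $w(T)<2\pi$, and by (R2) the mean spiking time is at least $T$. Scaling the stimulus down makes it exactly $T$. Hence $T^*(N)/T_0\ge1/(1-\delta)\ge1+\delta$.
\end{IEEEproof}

\begin{cor}
\label{cor:poly}
Under (A), the following are equivalent: (i) there is a $\tau_0>0$ such that every pulse train of period $\tau\le\tau_0$ has $T\le T_0$; (ii) $g$ is a trigonometric polynomial.
\end{cor}
\begin{IEEEproof}
If $g$ has degree $d$, then $S_N=0$ for $N\ge d+1$, so $T^*(N)=T_0$ for all large $N$. A train with $T>T_0$ has $N>T_0/\tau$, so (i) follows. If $g$ is not a polynomial, then $S_N>0$ for infinitely many integers $N$. The trains just constructed then have $T>T_0$ and $\tau\to0$.
\end{IEEEproof}

\begin{rmk}
The current associated with \eqref{eq:optimal} is $I(t)=\Omega\,g_N''(\Omega t)/(2S)$, and its amplitude tends to zero. Theorem~\ref{thm:law} therefore remains true under any fixed bound $|I|\le M$ with $M>0$. Asymptotically, the largest delay is reached by a weak stimulus, and additional power is of no use.
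\end{rmk}

\section{Examples}
\label{sec:example}

\subsection{Sinusoidal, SNIPER and Theta Neuron Phase Models}
The sinusoidal PRC, a multiple of $\sin\theta$, has two simple zeros. The SNIPER PRC, a multiple of $1-\cos\theta$, has one double zero. The theta neuron with a positive baseline current is conjugate to the SNIPER model \cite{Moehlis06}. In all three cases $d=m=1$, so Theorem~\ref{thm:real} gives
\[
\cT(\tau)=\big(0,\max(T_0,\tau)\big].
\]
Thus \eqref{eq:PN} is feasible for every $T>0$ when $N=1$, which is the case treated in \cite{DL11}. For each integer $N\ge2$ it is feasible if and only if $T\le T_0$. Repeating the waveform just twice per cycle removes every delay, at any power.

\subsection{A Polynomial PRC without Real Zeros}
In view of Corollary~\ref{cor:poly}, one might expect the bound $T\le\max(T_0,d\tau)$ for every trigonometric polynomial of degree $d$. This is false. Let
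\[
g=1+\eps a,\qquad a(\theta)=\cos\theta+\cos4\theta,\qquad A(\theta)=\sin\theta+\tfrac14\sin4\theta,
\]
with $\eps>0$ small, and let $L=\int_0^{2\pi}d\theta/g=2\pi(1+\eps^2)+O(\eps^3)$. In the coordinate $x=(2\pi/L)\int_0^\theta d\theta/g$, the flow $\Phi_p$ is the translation by $2\pi p/L$. If $y$ is the coordinate of $w$, then \eqref{eq:w} reads $\dot y=F(y+2\pi p/L)$, where $F(x)=2\pi/(Lg(\theta))$. Since $\theta=x+\eps A(x)+O(\eps^2)$,
\begin{align*}
F(x)&=1-\eps a+\eps^2(a^2-a'A-1)+O(\eps^3)\\
&=1-\eps a(x)+\eps^2\big(1+\tfrac{25}{8}\cos3x-\tfrac98\cos5x\big)+O(\eps^3).
\end{align*}
Therefore
\[
\Omega:=\frac15\sum_{j=1}^5F(2\pi j/5)=1-\frac{\eps^2}{8}+O(\eps^3)<1 .
\]
Put $\tau=2\pi/(5\Omega)$, and define $\tau$-periodic charges $p_1,\dots,p_5$ by $2\pi p_j(t)/L=2\pi j/5-\Omega t$ on $[0,\tau)$. The mixed equation of Lemma~\ref{lem:mix} has the solution $y=\Omega t$. Hence $5\tau=2\pi/\Omega$ lies in the closure of $\cT(\tau)$. It exceeds $\max(T_0,4\tau)$, although $g$ has degree $4$.

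\subsection{Morris--Lecar, Hodgkin--Huxley and Other Analytic Phase Models}
The Morris--Lecar and Hodgkin--Huxley vector fields are real-analytic, and so are the PRCs of their hyperbolic limit cycles. Theorems~\ref{thm:lobes} and~\ref{thm:law} therefore apply to the two phase models used in \cite{DL11}. The Fourier coefficients of an analytic PRC decay exponentially, so
\[
0\le T^*(N)-T_0\le Ce^{-cN}
\]
for all large $N$, with positive constants depending on the model. For an explicit case, take the skewed sinusoid
\[
g(\theta)=\frac{r\sin\theta}{1-2r\cos\theta+r^2}=\sum_{k\ge1}r^k\sin k\theta,\qquad 0<r<1 .
\]
Here $m=1$, so $T^*(N)$ is finite exactly when $N>1$. Along the integers, \eqref{eq:law} becomes
\[
\frac{T^*(N)-T_0}{T_0}\sim\frac{(1-r^2)^3}{4(1+r^2)}\,N^2r^{2N-2}.
\]

\section{Discussion}
\label{sec:discussion}
We have shown that frequent charge balancing breaks the symmetry between advancing and delaying a phase-model neuron. Under (A), the lobes of the PRC decide when arbitrarily long delays are available, and its Fourier coefficients give the largest delay for a large integer number of pulses per spike. For real-rooted PRCs, delay disappears at an exact threshold. We have not found the threshold for polynomials with nonreal zeros, and for noninteger $N$ Theorem~\ref{thm:law} gives only an upper bound.

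These results concern the model \eqref{eq:model}. It holds at all amplitudes for one-dimensional oscillators such as the theta neuron. For a conductance-based neuron, the second-order term in Lemma~\ref{lem:v}(a) is of the same order as the terms that phase reduction neglects, so the results need not carry over to the full equations. Indeed, high-frequency stimulation can suppress spiking in the full Hodgkin--Huxley system \cite{PNT13}. By Theorem~\ref{thm:law}, no phase model satisfying (A) can reproduce even a fixed fractional slowing at arbitrarily high frequency, whatever charge-balanced pulse train is used. This marks one of the limits of phase reduction whose study was called for in \cite{DL11}.

\appendices
\section{Time Spent in the Lobes}
\label{appd:lobes}
We prove that $T\le m\tau+C$. If $g$ has no zeros, Lemma~\ref{lem:v}(c) gives $v\ge\min|g|/\max|g|$, which suffices. Suppose that $g$ has zeros.

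On a lobe where $g$ has sign $\sigma$, the coordinate $x=\int d\theta/|g|$ ranges over $\R$. We use the same coordinate on all translates of a lobe by multiples of $2\pi$. With $F(x)=1/|g(\theta)|$ and $y=x-\sigma p$, we have
\[
\dot x=F(x)+\sigma I,\qquad \dot y=F(x)>0 .
\]
The integral $\int_\R dx/F$ is the length of the lobe, and by (A) the function $F$ is monotone near $+\infty$ and near $-\infty$. Let $G(r)$ be the infimum of $F(x)$ over all lobes and all $|x|\ge r$. Then $G$ is positive and nondecreasing. For large $r$ it is the least of finitely many values $F(\pm r)$, so
\[
K=\int_0^\infty\frac{dr}{G(r)}<\infty .
\]

\emph{A solution stays in one lobe for at most $\tau+4K$.} Let $\tau'$ be the least multiple of $\tau$ that exceeds $2K$, so that $\tau'\le\tau+2K$. If the stay were longer than $\tau'+2K$, it would contain an interval $[t_0,t_0+\tau'+\lambda]$ with $2K<\lambda\le\tau'$. Put $y_*=y(t_0+\tau')$, and for $t\in[t_0,t_0+\lambda]$ define
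\[
r_+(t)=y(t+\tau')-y_*,\qquad r_-(t)=y_*-y(t),\qquad c(t)=y_*+\sigma p(t).
\]
Both $r_+$ and $r_-$ are nonnegative, $r_+$ increases, and $r_-$ decreases. Since $p$ is periodic,
\[
x(t+\tau')=c(t)+r_+(t),\qquad x(t)=c(t)-r_-(t).
\]
Where $c\ge0$ we thus have $\dot r_+\ge G(r_+)$, so this set has measure at most $\int\dot r_+/G(r_+)\,dt\le K$. Where $c<0$ we have $-\dot r_-\ge G(r_-)$, so this set also has measure at most $K$. Hence $\lambda\le2K$, which is a contradiction.

\emph{Two solutions stay simultaneously in two lobes of opposite sign for at most $4K$.} If their coordinates are $x_1$ and $x_2$, the input cancels in $z=x_1+x_2$, and $\dot z\ge G(|z|/2)$. The claim follows from $\int_\R dz/G(|z|/2)=4K$.

Now follow one solution from a zero of $g$ through a full cycle. Let $\alpha_+$ and $\alpha_-$ be the lengths of its longest stays in a positive and in a negative lobe, with the value $0$ if there is no such lobe. We claim that
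\[
\alpha_++\alpha_-\le\tau+8K .
\]
If one of the two is at most $4K$, this follows from the first estimate. Otherwise, the shifts that make the two time intervals overlap by more than $4K$ form an open interval of length $\alpha_++\alpha_--8K$. Shifting a solution in time by a multiple of $\tau$ gives another solution. By the second estimate, this open interval therefore contains no multiple of $\tau$, which proves the claim. Every such cycle thus lasts at most $m_+\alpha_++m_-\alpha_-\le m(\tau+8K)$, and the same bound holds for $T$.

\section{Estimates for Fast Pulse Trains}
\label{appd:law}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:conc}]
By Theorem~\ref{thm:lobes}, $T_n$ is bounded, so $\tau_n\to0$.

Suppose first that $g$ has zeros. Choose $p_n$ so that $0$ is a median of its distribution $\mu_n$ over a period. Pass to a subsequence along which $\mu_n\to\mu$ weakly on $[-\infty,\infty]$. Fix a small $r>0$. On a one-sided $r$-neighborhood of a zero, Lemma~\ref{lem:v}(c) gives $\dot w\ge1$ during at least half of every period. Such a neighborhood is therefore crossed in time at most $2r+\tau_n$.

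The rest of the circle consists of finitely many compact arcs $J$ inside lobes. For $M>0$, the function $v_M=\min(v,M)$ extends to a positive continuous function on $J\times[-\infty,\infty]$, with the value $M$ at $p=\pm\infty$. Hence $\int v_M(w,p)\,d\mu_n(p)$ converges uniformly on $J$ to $\bar v_M(w)=\int v_M(w,p)\,d\mu(p)$. A solution of $\dot w=v_M(w,p_n(t))$ moves by at most $M\tau_n$ in one period. So in each period spent in $J$, the quantity $\int^w dw/\bar v_M$ grows by $(1+o(1))\tau_n$, uniformly. By comparison, a solution of \eqref{eq:w} crosses $J$ in time at most $\int_Jdw/\bar v_M+o(1)$.

We add these bounds over a cycle, and let $n\to\infty$, then $M\to\infty$, and then $r\to0$. With the convention $v(w,\pm\infty)=\infty$, this gives
\begin{equation}
\label{eq:limsup}
2\pi\le\limsup T_n\le\int_0^{2\pi}\frac{dw}{\int v(w,p)\,d\mu(p)} .
\end{equation}
Thus $\mu$ has no mass at infinity. By Jensen's inequality and Lemma~\ref{lem:v}(a), the right side of \eqref{eq:limsup} is at most $\iint dw\,d\mu/v=2\pi$. So $T_n\to2\pi$, and Jensen's inequality is an equality for almost every $w$. By continuity, $v(\cdot,p)$ is then the same function for all $p$ in the support of $\mu$. By Lemma~\ref{lem:v}(b), $\mu$ is a point mass. It is located at $0$, because $0$ is a median of $\mu$.

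If $g$ has no zeros, we regard $\mu_n$ as a measure on the compact group $\R/\Gamma$, on which $v$ is continuous and bounded. The same argument applies on the whole circle without $r$ and $M$, and shows that $\mu$ is a point mass. Subtracting a constant from $p_n$ moves it to $0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:minor}]
If $g$ has no zeros, put $P=3\gamma/4$ and $\tilde v=v$. Otherwise choose a smooth periodic function $\varphi\ge0$ with mean $2$ whose support avoids the zeros of $g$. By Lemma~\ref{lem:v}(c), there is a $P>0$ such that $v(\cdot,p)\ge\varphi$ for $|p|>P$. Put $\tilde v=v$ for $|p|\le P$ and $\tilde v=\varphi$ for $|p|>P$. In both cases define
\[
\beta=\tilde v-1+[p]\,g',\qquad \Lambda(p)=\langle\beta(\cdot,p)\rangle=\langle\tilde v(\cdot,p)\rangle-1 .
\]
The first inequality of the lemma holds because $v\ge\tilde v$.

The function $\Lambda$ does not depend on $\ell$. By Lemma~\ref{lem:v}(a), $\Lambda(p)=Sp^2+O(|p|^3)$. For $0<|p|\le P$ it is continuous, and it is positive by the Cauchy--Schwarz inequality, since $\langle1/v\rangle=1$ and $v(\cdot,p)\not\equiv1$. For $|p|>P$ it equals $1$. Choose $\ell_0\in(0,\min(1,P))$ such that $\Lambda\ge S'p^2$ for $|p|\le\ell_0$. Then choose $\ell\in(0,\ell_0]$ such that $S'\ell^2\le\Lambda(p)$ for all $p\in\mathcal P$ with $|p|\ge\ell_0$. This gives the third inequality.

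The second inequality follows from Lemma~\ref{lem:v}(a) when $|p|\le\ell$. When $|p|>\ell$, it holds because $\beta$ is bounded in $C^1$ and $[p]^2=\ell^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:avg}]
Fix a Schwartz function $W\ge0$ with $\int W=1$ whose Fourier transform is supported in $(-1/4,1/4)$. For instance, take the normalized square of a real band-limited Schwartz function. Integration against $W$ gives the exact mean of every bounded periodic function with angular frequency at least $1/4$.

Write $x=x^0+\xi$, where $x^0(t)=x(0)+\Omega t$. Since $\tau\le1$ and $\langle|u|\rangle\le\eps$,
\[
|\dot\xi|\le\delta+C|u|,\qquad |\xi(t)|\le C(\delta+\eps)(1+|t|).
\]
We also note that the integral of a nonnegative $\tau$-periodic function against a fixed rapidly decreasing weight is at most a constant times its mean. We now estimate $\int W\dot x\,dt$ in three steps.

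First, $u_1(t)=\int_0^tu$ satisfies $|u_1|\le\tau\eps$. Integration by parts gives
\begin{align*}
\Big|\int Wu\,\big(g'(x)-g'(x^0)\big)dt\Big|
&\le C\tau\eps\int(W+|W'|)(|\xi|+|\dot\xi|)\,dt\\
&\le C\tau\eps(\delta+\eps).
\end{align*}
Second,
\[
\Big|\int W\big(b(x,t)-b(x^0,t)\big)dt\Big|\le C\int Wu^2|\xi|\,dt\le C\eps^2(\delta+\eps).
\]
Third, by periodicity in $t$,
\[
\int W(t)\,b(x^0(t),t)\,dt=\frac1\tau\int_0^\tau\Big(\tau\sum_{j\in\Z}W(s+j\tau)\,b(x^0(s+j\tau),s)\Big)ds .
\]
The inner expression is a Riemann sum for $\int W(t)b(x^0(t),s)\,dt=\langle b(\cdot,s)\rangle$. Its error is at most $\tau$ times the total variation of the integrand, which is $O(u(s)^2)$. The whole integral is therefore $B+O(\tau\eps^2)$.

Each of the three errors is $O(\mathcal E)$, and so
\begin{equation}
\label{eq:window}
\int W\dot x\,dt=1-\int Wu\,g'(x^0)\,dt+B+O(\mathcal E).
\end{equation}
The frequencies of $u$ lie in $N\Omega\Z$, and $\Omega/2\ge1/4$. Hence the harmonics of $g'$ with $\dist(k,N\Z)\ge1/2$ contribute nothing to the integral on the right. By the Cauchy--Schwarz inequality, that integral is at most
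\[
\Big(\int Wu^2\Big)^{1/2}\Big(\int W\,g_N'(x^0)^2\Big)^{1/2}=\eps\sqrt{S_N}.
\]
The hypotheses are invariant under time shifts, so the resulting lower bound holds for $\int W(t-t_0)\dot x(t)\,dt$ at every $t_0$. This expression is the derivative in $t_0$ of $\int W(t-t_0)x(t)\,dt$, which differs from $x(t_0)$ by a bounded amount. This proves (a).

For (b), repeat the three steps on $[0,T]$ with the constant weight $1/T$, where $2\pi\le T\le4\pi$. No boundary terms arise, because $u_1(0)=u_1(T)=0$, and $x^0$ covers exactly one cycle. Equation \eqref{eq:window} is then the assertion.
\end{IEEEproof}

\end{document}
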